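# Universally Diverse Tasks: Cauchy Rewards Make Myopic Exploration Sample Efficient without Known Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask Reinforcement Learning (MTRL) can make $\epsilon$-greedy exploration sample-efficient when the task set is diverse. However, existing diverse task sets either enumerate the states or are built from a known non-negative representation. This paper shows that diversity requires no knowledge of the environment. Give every state an independent Cauchy reward. In every MDP with transitions of rank $d$ and horizon $H$, the optimal policies of such tasks cover the state space with coefficient $\tilde O(Hd^2)$, whatever the number of states. No mixture of policies can improve on $d^2$ in general. A polynomial guarantee also holds under pushforward coverability, which allows full-rank transitions. As a consequence, an agent that fits a maximum-likelihood model and acts $\epsilon$-greedily for a fixed set of these tasks learns to solve every downstream task from polynomially many episodes. We also determine exactly which reward distributions are universal in this sense. They are those with Cauchy-like tails, and all others, including every bounded or Gaussian distribution, fail exponentially.

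## 1 Introduction

Agents are often trained on many tasks in one environment, and the behavior learned for one task supplies data for the others. Xu et al. (2024) showed that this can replace strategic exploration. If the task set is sufficiently diverse, then sharing $\epsilon$-greedy policies across tasks is sample-efficient, although $\epsilon$-greedy on a single task can need exponentially many episodes.

That result moves the difficulty into the choice of tasks. The tabular construction of Xu et al. uses one task per state and step. Their linear construction rewards each coordinate of a known feature map, and it needs non-negative factors and a feature coverage assumption. They also show that reward parameters of full rank need not be diverse. When the state space is large and its structure is unknown, choosing the tasks appears to be as hard as exploring. Indeed, existing reward-free methods for this setting keep redesigning their rewards in response to what has been reached (Agarwal et al., 2020; Mhammedi et al., 2023; Amortila et al., 2024). We therefore ask:

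> *Is there a single task distribution, fixed before the environment is known, that is diverse for every environment of low complexity?*

We show that there is: *draw the reward of each state independently from the Cauchy distribution.* The construction uses no features, model class, rank parameter or data.

Our contributions are as follows.

1. The optimal policies of Cauchy tasks cover every low-rank MDP, with an essentially optimal dependence on the rank. More generally, they cover every MDP with bounded pushforward coverability (Theorem 1).
2. With polynomially many such tasks, drawn once, certainty-equivalent $\epsilon$-greedy learning is sample-efficient. For low-rank MDPs with unknown features, the number of episodes scales as $\tilde O(1/\beta^2)$ in the accuracy $\beta$ (Theorem 2).
3. We characterize the reward distributions that are universal in this sense (Theorem 3).

We also prove two limits. Accurate planning is necessary for any fixed task set, and pushforward coverability cannot be relaxed to ordinary coverability.

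## 2 Problem Setup

**Notation.** We write $[H]=\{1,\dots,H\}$, and $p(g)=\sum_xp(x)g(x)$ for a non-negative vector $p$. The expression $\mathbb E[X;\mathcal E]$ means $\mathbb E[X\mathbf 1_{\mathcal E}]$. The notation $\tilde O$ hides logarithmic factors, which never involve the number of states.

### 2.1 Multitask Learning Scenario

An environment has a finite state space $\mathcal S$, a set of $A$ actions, a horizon $H\ge2$, an initial state $s_1$, and transition kernels $P_1,\dots,P_{H-1}$. For a Markov policy $\pi$, let

$$\mu_h^\pi(x)=\Pr\nolimits_\pi(s_h=x),\qquad m_h(x)=\max_\pi\mu_h^\pi(x).$$

A *task* is an array $r=(r_h(x))$ of state rewards. The value of $\pi$ on it is $\sum_h\mu_h^\pi(r_h)$. A *greedy policy* for $r$ maximizes the optimal action-value function at every state and step. For a distribution $\nu$ on $\mathbb R$, a *$\nu$-task* has independent entries with law $\nu$.

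A *downstream task* is any state-action reward function under which every state-action sequence has return in $[0,1]$. It is revealed after exploration, and the agent must then output a $\beta$-optimal policy for it.

### 2.2 Structural Conditions

**Definition 1.** A kernel $P$ has *rank $d$* if the matrix $(P(x\mid s,a))_{(s,a),x}$ has rank at most $d$. It is *$C$-pushforward coverable* if $\sum_x\max_{s,a}P(x\mid s,a)\le C$. An environment has either property if all its kernels do.

The first condition describes low-rank MDPs (Agarwal et al., 2020), which include linear and block MDPs. The factors may be signed and are unknown. The second condition (see Amortila et al., 2024) is weaker. Rank $d$ implies it with $C=d$, while a kernel with $P(x\mid s,a)\le C/|\mathcal S|$ can have full rank.

**Assumption 1 (Realizability).** The agent has a finite class $\mathcal P$ of kernels that contains $P_1,\dots,P_{H-1}$.

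This assumption is used only in Theorem 2.

### 2.3 Myopic Exploration Design

At each step, the policy $\operatorname{expl}(\pi)$ takes a uniform action with probability $\epsilon$ and otherwise follows $\pi$. Our algorithm uses $\epsilon=1/H$. Our negative results hold for every $\epsilon\in[0,1]$.

## 3 Multitask RL Algorithm with Policy-Sharing

We use the policy-sharing scheme of Xu et al. (2024) with two changes. The data are pooled, because all tasks have the same dynamics. The offline learning step is maximum likelihood followed by planning, in place of fitted Q-iteration. Ties in planning are broken by a fixed rule.

> **Algorithm 1. Policy-sharing on random tasks**
>
> 1. Draw independent $\nu$-tasks $r^1,\dots,r^N$. They are never changed.
> 2. For $t=1,\dots,T$:
>    - For each $h<H$, let $\hat P_{t,h}\in\mathcal P$ maximize the likelihood of the step-$h$ transitions seen so far.
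>    - Draw $j$ uniformly from $[N]$, and compute the greedy policy $\pi$ for $r^j$ in the model $\hat P_t$.
>    - Collect one episode with $\operatorname{expl}(\pi)$.
> 3. Given a downstream task, return the uniform mixture of its optimal policies in $\hat P_1,\dots,\hat P_T$.

**Connection to certainty equivalence.** The agent treats a point estimate as the truth and keeps no measure of uncertainty. On one task, such an agent can settle on a wrong model that correctly predicts the behavior of its own greedy policy (Borkar and Varaiya, 1979). We show that Cauchy tasks rule this out: a substantially wrong model is contradicted by the policies that it recommends.

**Connection to multi-goal RL.** With noticeable probability, one state dominates a Cauchy task. The task then resembles the goal-reaching tasks of Andrychowicz et al. (2017). A state $x$ becomes the goal with probability at least proportional to $m_h(x)$, although the task was drawn without knowledge of $m_h$.

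## 4 Coverage and Sample Complexity Guarantees

**Motivating example.** Divide the states into hidden blocks $B_0,\dots,B_k$. At a state in $B_0$, action $j$ moves the agent to a uniform state of $B_j$. After leaving $B_0$, the agent can move freely among the other blocks but cannot return. To be in $B_0$ at the last step, the agent must therefore choose it at every step.

A policy sees a task only through the average reward of each block. With Gaussian rewards and a very large $B_0$, the average over $B_0$ is nearly zero. If the other blocks are small, one of them beats $B_0$ at every step, except with probability about $H2^{-k}$. With very heavy tails, the same failure occurs when the other blocks are the large ones. An average of independent standard Cauchy variables, however, is again standard Cauchy, so block size gives no advantage. The results below extend this observation to environments with no block structure.

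### 4.1 Universal Diversity

**Definition 2 (Critical distributions).** A distribution $\nu$ is *critical* if there are constants $0<\kappa\le1\le b$ such that $r\sim\nu$ satisfies

$$\Pr(r>t)\ge\frac\kappa t\ \ (t\ge1),\qquad \Pr(|r|>t)\le\frac bt\ \ (t>0),\qquad \big|\mathbb E[r;|r|\le t]\big|\le b\ \ (t>0).\tag{1}$$

The standard Cauchy distribution is critical with $\kappa=1/4$ and $b=1$. Implied constants below depend only on $\kappa$ and $b$.

**Theorem 1 (Universal diversity).** *Let $\nu$ be critical and let $r$ be a $\nu$-task. Let $\pi_r$ be any measurably chosen policy whose value on $r$ is within $1$ of optimal. Put $\rho_h=\mathbb E_r\,\mu_h^{\pi_r}$.*

*(a) If the environment has rank $d$, then for all $h$ and all $g:\mathcal S\to[0,\infty)$,*

$$m_h(g)^2\le K_2\,\rho_h(g^2),\qquad K_2=O\big(Hd^2\log(Hd)\big).\tag{2}$$

*(b) If the environment is $C$-pushforward coverable, then for all $h$ and all $g:\mathcal S\to[0,1]$,*

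$$m_h(g)^3\le K_3\,\rho_h(g^2),\qquad K_3=O\big(A^2H^{3/2}C^{7/2}\big).\tag{3}$$

Note that $m_h(g)\ge\max_\pi\mu^\pi_h(g)$. In case (a), if some policy reaches a set with probability $p$, then the optimal policy of a random task reaches it with probability at least $p^2/K_2$.

Taking $g=m_h/\rho_h$ on the reachable states turns (2) into

$$\sum_x\frac{m_h(x)^2}{\rho_h(x)}\le K_2 .$$

By Cauchy–Schwarz, the left side is at least $(\sum_xm_h(x))^2$ for every distribution $\rho_h$. This equals $d^2$ in a deterministic environment with $d$ reachable states at step $h$. The worst-case bound is thus within a factor $O(H\log(Hd))$ of what a designer with full knowledge could achieve.

### 4.2 Sample Complexity Guarantee

**Theorem 2 (Sample complexity).** *Let $\nu$ be critical, let Assumption 1 hold, and let $\beta,\delta\in(0,1)$. Put $\ell=\log(2H|\mathcal P|/\delta)$. In each of the following cases, with probability at least $1-\delta$, Algorithm 1 returns a $\beta$-optimal policy for all downstream tasks simultaneously.*

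*(a) Every kernel in $\mathcal P$ has rank $d$, and $N$ and $T$ exceed thresholds of order*

$$N=\tilde O\Big(\frac{H^4d^2\ell}{\beta^2}\Big),\qquad T=\tilde O\Big(\frac{H^6Ad^3\ell}{\beta^2}\Big).$$

*(b) Every kernel in $\mathcal P$ is $C$-pushforward coverable, and $N$ and $T$ exceed a fixed polynomial in $C,A,H,\ell$ and $1/\beta$.*

### 4.3 Comparing Designed and Random Tasks

The key step for linear MDPs in Xu et al. (2024, Lemma 1) is a lower bound on the feature covariance of the shared policy. Theorem 1 gives such a bound for every feature map at once. Suppose that some policy has $\mathbb E_\pi|\langle v,\phi(s_h,a_h)\rangle|\ge b_1$. Apply (2) to $g(s)=\max_a|\langle v,\phi(s,a)\rangle|$. The $\epsilon$-greedy policy of a random task then has $\mathbb E\langle v,\phi(s_h,a_h)\rangle^2\ge b_1^2/(eHAK_2)$. The tasks do not depend on $\phi$, and no sign condition is needed.

The two guarantees differ in what they ask of the learner. The myopic exploration gap of Xu et al. accommodates value-based learners that solve each task to moderate accuracy. We do not lower bound that gap. Our learner plans accurately in its own model, and never needs to solve the Cauchy tasks in the true environment. Such planning uses no samples, but dynamic programming takes time polynomial in $|\mathcal S|$. Theorem 2 is therefore a statistical guarantee. Proposition 1 below shows that a fixed task set cannot tolerate moderate errors when the features are unknown.

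## 5 Which Random Tasks Are Diverse?

Call $\nu$ *universal* if (2) holds, with some polynomial in $d$ and $H$ in place of $K_2$, for every rank-$d$ environment and every choice of greedy policies.

**Theorem 3 (Characterization).** *A distribution is universal if and only if it is critical. Moreover, if $\nu$ is not critical, there is $c>0$ such that the following holds for all large $H$. Some environment of rank $H+1$, with $H+1$ actions, has a set of states that can be reached at step $H$ with probability one. For a suitable tie-breaking rule, the $\epsilon$-greedy policy of a $\nu$-task reaches this set at step $H$ with probability at most $e^{-cH}$.*

### 5.1 Discussions on the Assumptions

**Planning accuracy.** The largest entry of a Cauchy task is typically of order $H|\mathcal S|$. After rescaling rewards to $[0,1]$, Theorem 1 thus asks for accuracy of order $1/(H|\mathcal S|)$. A power of $|\mathcal S|$ is unavoidable for any task set, even if rewards may depend on actions.

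**Proposition 1.** *Let $|\mathcal S|=2n$ and $A=2$. There is a distribution over rank-$2$ environments, each with a set $B$ reachable at step $H$ with probability one, with the following property. Fix any $N$ reward functions $r^j_h(s,a)\in[0,1]$. With probability at least $0.8$, they have $H\sqrt{2\log(20NH)/n}$-optimal policies whose uniform $\epsilon$-greedy mixture reaches $B$ at step $H$ with probability at most $20\cdot2^{-H}$.*

**Relaxing pushforward coverability.** Ordinary coverability (Xie et al., 2023) asks only that $\sum_xm_h(x)$ be small. Together with Theorem 3, the next result shows that no reward distribution gives a polynomial bound independent of $|\mathcal S|$ under this weaker condition.

**Proposition 2.** *Let $\nu$ be critical and let $H\ge3$ be odd. Some two-action environment with $\sum_xm_h(x)\le3$ for all $h$ has a state $o$ with $m_H(o)=1$, such that the $\epsilon$-greedy policy of a $\nu$-task is at $o$ at step $H$ with probability at most $2^{1-H/2}$.*

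## Appendix A. Related Works

**Myopic exploration.** Dann et al. (2022) introduced the myopic exploration gap for one task. Xu et al. (2024), the closest work to ours, extended it to policy-sharing and posed the construction of diverse tasks as the remaining problem. Their tabular tasks are those of Jin et al. (2020). These are independent of the dynamics, but their number grows with $|\mathcal S|$.

**Exploration with unknown features.** Polynomial sample complexity for low-rank MDPs is known through strategic methods. These use elliptical planning (Agarwal et al., 2020), bonuses (Uehara et al., 2022; see also arXiv:2612.28975), or adaptively constructed barycentric spanners (Mhammedi et al., 2023). Amortila et al. (2024) optimize relaxations of their $L_1$-coverage objective, including a pushforward relaxation, by repeatedly reweighting rewards. The sum $\sum_x m_h(x)^2/\rho_h(x)$ bounds the state version of that objective. We do not claim the best polynomial factors. Our contribution is that the rewards need not be adapted at all.

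**Random rewards.** Zanette et al. (2020) explore with Gaussian linear rewards. Their method needs known features, and it adapts the reward covariance to the data. Mahankali et al. (2024) study exploration with random rewards empirically. Turner et al. (2021) show that optimal policies for random rewards tend to keep their options open. A similar effect drives Proposition 2.

**Cauchy sketches.** Sohler and Woodruff (2011) and Clarkson et al. (2013) use Cauchy variables to embed an unknown subspace of $\ell_1$. The spanner and truncation estimate in the low-rank part of Lemma 2 follows their method. Selecting a coordinate in proportion to its size through heavy-tailed scaling is the idea of precision sampling (Andoni et al., 2011). We need an additional conclusion about the *maximizers* of the random functional: policies aimed at individual states must collectively cover sets of states.

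## Appendix B. Proof of Theorem 1

Integrating the second condition in (1) gives

$$\mathbb E[r^2;|r|\le u]\le2bu.\tag{4}$$

We also use barycentric spanners (Awerbuch and Kleinberg, 2008). A compact set whose span has dimension at most $d$ contains at most $d$ points such that every point of the set is a combination of them with coefficients in $[-1,1]$. In a rank-$d$ environment this applies to $\{\mu_h^\pi\}_\pi$, and it gives $\sum_xm_h(x)\le d$.

In the pushforward case, put $\bar p_1=\mathbf 1_{\{s_1\}}$ and $\bar p_h(x)=\max_{s,a}P_{h-1}(x\mid s,a)$ for $h\ge2$. Then $m_h\le\bar p_h$ and $\sum_x\bar p_h(x)\le C$.

**Lemma 1.** *If $p\ge0$ and $\sum_xp(x)\le1$, then $\Pr(|p(r_h)|>t)\le9b/t$ for all $t>0$.*

*Proof.* We may assume $t\ge2b$. Replace $r_h(x)$ by zero whenever $p(x)|r_h(x)|>t$. This changes the sum with probability at most $b/t$. By (1) and (4), the new sum has mean at most $b\le t/2$ in absolute value, and variance at most $2bt$. By Chebyshev's inequality, it exceeds $t$ in absolute value with probability at most $8b/t$. ∎

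### B.1 A Single Goal Dominates

**Lemma 2.** *Fix $h$. There are disjoint events $\mathcal E_x$, one for each $x$ with $m_h(x)>0$, such that*

$$\Pr(\mathcal E_x)\ge\frac{m_h(x)}W,\qquad\text{and}\qquad\mu_h^{\pi_r}(x)\ge\frac{m_h(x)}2\ \text{ on }\mathcal E_x.$$

*Here $W=O(Hd\log(Hd))$ in case (a), and $W=O(A(HC)^{3/2})$ in case (b).*

*Proof.* Fix $x$. Let $r'$ be $r$ with the entry $r_h(x)$ replaced by zero, and set

$$Z=\sup_\pi\Big|\sum_k\mu_k^\pi(r'_k)\Big|.$$

We first find a number $R$, independent of $x$, with $\Pr(Z\le R)\ge3/4$.

*Case (a).* Take a barycentric spanner at each step. Then $Z$ is at most a sum of $n=Hd$ variables $\xi_i$, each of the form $|p(r_k)|$ in Lemma 1. With probability at least $7/8$, none exceeds $72bn$. Also,

$$\mathbb E\min(\xi_i,72bn)\le\int_0^{72bn}\min(1,9b/t)\,dt=9b(1+\log8n).$$

By Markov's inequality, we may take $R=72bn(1+\log8n)$.

*Case (b).* Let $\tau=8bHC$. Obtain $\tilde r$ from $r'$ by zeroing every entry with $\bar p_k(y)|r'_k(y)|>\tau$. Then $\tilde r=r'$ with probability at least $7/8$. For any probability vector $p\le\bar p_k$, (1) and (4) give

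$$\mathbb E|p(\tilde r_k)|\le b+\Big(\sum_{y:\,p(y)>0}p(y)^2\frac{2b\tau}{\bar p_k(y)}\Big)^{1/2}\le5b\sqrt{HC}.$$

For $k\ge2$ and every policy,

$$|\mu_k^\pi(\tilde r_k)|\le\sum_{s,a}\bar p_{k-1}(s)\,\Big|\sum_yP_{k-1}(y\mid s,a)\tilde r_k(y)\Big|.$$

The right side does not depend on $\pi$, and its weights sum to at most $AC$. Step $1$ contributes the single term $|\tilde r_1(s_1)|$. By Markov's inequality, we may take $R=40bA(HC)^{3/2}$.

In both cases, define

$$\mathcal E_x=\{Z\le R\}\cap\{m_h(y)r_h(y)\le6R\ \text{ for all }y\ne x\}\cap\{m_h(x)r_h(x)>6R\}.$$

These events are disjoint. The second condition fails with probability at most $b\sum_ym_h(y)/(6R)\le1/4$. The first two conditions are independent of $r_h(x)$. Hence

$$\Pr(\mathcal E_x)\ge\frac12\cdot\frac{\kappa\,m_h(x)}{6R},$$

and we take $W=12R/\kappa$.

On $\mathcal E_x$, compare $\pi_r$ with a policy attaining $m_h(x)$. Since $R\ge1$,

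$$\mu_h^{\pi_r}(x)r_h(x)\ge m_h(x)r_h(x)-2R-1\ge\tfrac12m_h(x)r_h(x).$$

Dividing by $r_h(x)>0$ completes the proof. ∎

### B.2 From Single Goals to Sets

Lemma 2 gives $\rho_h(x)\ge m_h(x)^2/(2W)$. This is of little use when every state has tiny probability. We must also count the visits to $y$ made by policies that aim at other goals $x$.

Fix $h$ and write $m=m_h$. For states $x,y$ in the support of $m$, define

$$\Gamma(x,y)=\mathbb E[\mu_h^{\pi_r}(y)\mid\mathcal E_x].$$

Lemma 2 and the disjointness of the events give

$$\Gamma(x,x)\ge\frac{m(x)}2,\qquad 0\le\Gamma(x,y)\le m(y),\qquad\sum_{x,y}m(x)\Gamma(x,y)g(y)^2\le W\rho_h(g^2).\tag{5}$$

**Proof of Theorem 1(a).** The rows of $\Gamma$ lie in the span of the occupancy measures. Therefore the matrix

$$J(x,y)=\sqrt{m(x)}\;\Gamma(x,y)\;\frac{g(y)}{\sqrt{m(y)}}$$

has rank at most $d$. The absolute value of its trace is at most the sum of its singular values, so $(\operatorname{tr}J)^2\le d\|J\|_F^2$. By (5), $\operatorname{tr}J\ge m(g)/2$ and

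$$\|J\|_F^2=\sum_{x,y}m(x)\Gamma(x,y)\frac{\Gamma(x,y)}{m(y)}g(y)^2\le W\rho_h(g^2).$$

This proves (2) with $K_2=4dW$. ∎

**Proof of Theorem 1(b).** The case $h=1$ is immediate. Let $h\ge2$, and assume $v=m(g)>0$. Put

$$\theta=\frac v{2C},\qquad X=\{x:m(x)\ge\theta\bar p_h(x),\ m(x)>0\}.$$

States outside $X$ contribute at most $\theta C=v/2$ to $m(g)$.

For a state-action pair $z=(s,a)$, let $U(x,z)$ be the probability that $\pi_r$ visits $z$ at step $h-1$, conditional on $\mathcal E_x$. Write $P=P_{h-1}$. Then

$$\Gamma(x,y)=\sum_zU(x,z)P(y\mid z),\qquad U(x,z)\le\bar p_{h-1}(s).$$

Define

$$u(z)=\sum_xm(x)U(x,z),\qquad G(z)=\sum_yP(y\mid z)g(y)^2.$$

For $x\in X$ we have $P(x\mid z)\le m(x)/\theta$. Hence

$$\sum_{x\in X}P(x\mid z)U(x,z)^2\le\bar p_{h-1}(s)\,u(z)/\theta.$$

Apply Cauchy–Schwarz first over $x$ and then over $z$:

$$
\begin{aligned}
\frac v4\le\sum_{x\in X}\Gamma(x,x)g(x)
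&=\sum_z\sum_{x\in X}U(x,z)P(x\mid z)g(x)\\
&\le\sum_z\sqrt{G(z)\,\bar p_{h-1}(s)\,u(z)/\theta}
\le\Big(\frac{AC}\theta\sum_zu(z)G(z)\Big)^{1/2}.
\end{aligned}
$$

By (5), $\sum_zu(z)G(z)\le W\rho_h(g^2)$. Substituting $\theta=v/(2C)$ proves (3) with $K_3=32AC^2W$. ∎

## Appendix C. Proof of Theorem 2

Let $q=2$ in case (a) and $q=3$ in case (b). Let $D$ be the Hellinger distance, normalized as

$$D(p,p')^2=\tfrac12\|\sqrt p-\sqrt{p'}\|_2^2=1-\sum_x\sqrt{p(x)p'(x)}.$$

Total variation distance is at most $\sqrt2D$. For a model $Q\in\mathcal P^{H-1}$, let $\mu_h^{\pi,Q}$ and $m_h^Q$ denote the quantities computed in $Q$. Define

$$g_h^Q(s)=\max_aD\big(P_h(\cdot\mid s,a),Q_h(\cdot\mid s,a)\big),\qquad\Delta(Q)=\sum_{h<H}m_h^Q(g_h^Q).$$

Couple the trajectories of a policy in $P$ and $Q$ until they first differ. This shows that their laws are within $\sqrt2\Delta(Q)$ in total variation. A policy that is optimal in $Q$ for a downstream task is therefore $3\Delta(Q)$-optimal in $P$. It suffices to prove

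$$\frac1T\sum_t\Delta(\hat P_t)\le\frac\beta3.\tag{6}$$

### C.1 A Wrong Model Is Exposed by Its Own Policies

Let $\sigma_h^Q$ be the state distribution at step $h$, in the true environment, of an episode of Algorithm 1 that uses the model $Q$.

**Lemma 3.** *Suppose $N\ge8H^{q+1}K_q\ell(6/\beta)^q$. With probability at least $1-\delta/2$ over the tasks, every $Q$ with $\Delta(Q)\ge\beta/6$ satisfies*

$$\Delta(Q)^q\le11H^{q+1}K_q\sum_{h<H}\sigma_h^Q\big((g_h^Q)^2\big).$$

*Proof.* Fix such a $Q$ and write $g_h=g_h^Q$. Let $\pi_j$ be the greedy policy for $r^j$ in $Q$. The variables

$$Y_j=\sum_{h<H}\mu_h^{\pi_j,Q}(g_h^2)\in[0,H]$$

are independent and identically distributed. Theorem 1, applied to the environment $Q$, and Hölder's inequality give

$$\mathbb EY_j\ge\frac{\Delta(Q)^q}{H^{q-1}K_q}.$$

By the multiplicative Chernoff bound, their average is at least half of this, except with probability $e^{-H\ell}$. A union bound over the $|\mathcal P|^{H-1}$ models costs at most $\delta/2$.

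It remains to pass from $Q$ to $P$. Fix a policy $\pi$ and put $\eta_h=\mu_h^\pi(g_h^2)^{1/2}$. The triangle and data-processing inequalities give

$$D(\mu_{h+1}^\pi,\mu_{h+1}^{\pi,Q})\le\eta_h+D(\mu_h^\pi,\mu_h^{\pi,Q}).$$

Since $g_h\le1$,

$$\mu_h^{\pi,Q}(g_h^2)^{1/2}\le\eta_h+\sqrt2D(\mu_h^\pi,\mu_h^{\pi,Q})\le\sqrt2\sum_{k\le h}\eta_k.$$

Thus $Y_j\le2H^2\sum_h\mu_h^{\pi_j}(g_h^2)$.

Finally, $\epsilon$-greedy takes no random action in the first $H-1$ steps with probability at least $1/e$. So $N^{-1}\sum_j\mu_h^{\pi_j}\le e\,\sigma_h^Q$. The claim follows because $4e\le11$. ∎

### C.2 Technical Lemmas

The next two lemmas are standard in kind. Compare Agarwal et al. (2020) for the first, and Liu et al. (2022) and Xie et al. (2023) for the second. Write $\sigma_{t,h}=\sigma_h^{\hat P_t}$, $f_{t,h}=(g_h^{\hat P_t})^2$ and $L=HA\ell$.

**Lemma 4.** *With probability at least $1-\delta/2$, we have $\sum_{i<t}\sigma_{i,h}(f_{t,h})\le L$ for all $t$ and $h<H$.*

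*Proof.* Condition on the tasks. Fix $h$ and a kernel $Q\in\mathcal P$. Let $(z_i,x_i)$ be the step-$h$ transition of episode $i$. Let $\gamma_i$ be the expectation of $D(P_h(\cdot\mid z_i),Q(\cdot\mid z_i))^2$ given the earlier episodes. Then

$$\prod_{i<t}e^{\gamma_i}\sqrt{Q(x_i\mid z_i)/P_h(x_i\mid z_i)}$$

is a non-negative supermartingale, because $e^\gamma(1-\gamma)\le1$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ all these processes stay below $e^\ell$.

For $Q=\hat P_{t,h}$, the product of the likelihood ratios is at least one. Hence $\sum_{i<t}\gamma_i\le\ell$. Every action has probability at least $1/(HA)$, so $\sigma_{i,h}(f_{t,h})\le HA\gamma_i$. ∎

**Lemma 5.** *On the event of Lemma 4, $\sum_{t\le T}\sigma_{t,h}(f_{t,h})\le S_T$ for each $h<H$, where*

$$S_T=\begin{cases}4(L+1)\,d\log\big(d(T+1)\big)&\text{in case (a)},\\[2pt]\sqrt{2TC(C+L)\log(T+1)}&\text{in case (b)}.\end{cases}$$

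*Proof.* We omit $h$, and use $\min(1,x)\le2\log(1+x)$ for $x\ge0$.

*Case (a).* Take a barycentric spanner of the true occupancy measures. In its coordinates, $\sigma_i(f_t)=\langle u_i,w_t\rangle\ge0$, where $0\ne u_i\in[-1,1]^d$ and $w_t\in[0,1]^d$. Define

$$\Lambda_1=I/d,\qquad\Lambda_{t+1}=\Lambda_t+u_tu_t^\top/\|u_t\|_{\Lambda_t^{-1}}.$$

For $i<t$ we have $\langle u_i,w_t\rangle\le\|u_i\|_{\Lambda_i^{-1}}\|w_t\|_{\Lambda_t}$. Therefore

$$\|w_t\|_{\Lambda_t}^2\le1+\|w_t\|_{\Lambda_t}\sum_{i<t}\langle u_i,w_t\rangle\le1+L\|w_t\|_{\Lambda_t},$$

and so $\|w_t\|_{\Lambda_t}\le L+1$. It follows that

$$\sigma_t(f_t)\le(L+1)\min\big(1,\|u_t\|_{\Lambda_t^{-1}}\big)\le2(L+1)\log\frac{\det\Lambda_{t+1}}{\det\Lambda_t}.$$

In operator norm, $\|\Lambda_{t+1}\|\le\|\Lambda_t\|+\sqrt{d\|\Lambda_t\|}$. Hence $\|\Lambda_{T+1}\|\le d(T+1)^2$. Summing over $t$ proves the bound.

*Case (b).* Work on the support of $\bar p$, and put $n_t=\bar p+\sum_{i<t}\sigma_i$. We have $\sigma_t\le\bar p\le n_t$ and $n_t(f_t^2)\le C+L$. By Cauchy–Schwarz,

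$$\sigma_t(f_t)^2\le(C+L)\sum_x\frac{\sigma_t(x)^2}{n_t(x)}\le2(C+L)\sum_x\bar p(x)\log\frac{n_{t+1}(x)}{n_t(x)}.$$

The sum over $t$ is at most $2C(C+L)\log(T+1)$. Another application of Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 2.** Lemma 3 holds for all models simultaneously, so it applies to the data-dependent models $\hat P_t$. Combining it with Lemma 5 and Jensen's inequality gives

$$\frac1T\sum_t\Delta(\hat P_t)\le\frac\beta6+\Big(\frac{11H^{q+2}K_qS_T}T\Big)^{1/q}.$$

In case (a), $K_2=\tilde O(Hd^2)$ and $S_T=\tilde O(HAd\ell)$. Thus (6) holds once $T$ exceeds $\tilde O(H^6Ad^3\ell/\beta^2)$. In case (b), it holds once $T$ exceeds $\tilde O\big(C(C+L)H^{10}K_3^2/\beta^6\big)$. Lemma 3 gives the stated numbers of tasks. ∎

## Appendix D. Omitted Proofs for Section 5

### D.1 Proof of Theorem 3

Critical distributions are universal by Theorem 1. For the converse, let $X_n$ denote the average of $n$ independent draws from $\nu$.

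**Lemma 6.** *If $\nu$ is not critical, then along some sequence $n\to\infty$, either $|X_n|\to\infty$ in probability or $X_n$ converges in probability to a constant.*

*Proof.* Put $F(t)=t\Pr(|r|>t)$ and $M(t)=\mathbb E[r;|r|\le t]$. There are three cases.

*Case 1: $F$ is unbounded.* Take $t\to\infty$ with $F(t)\to\infty$, and let $n=\lceil t/\sqrt{F(t)}\rceil$. Since $F(t)\le t$, we have $n\to\infty$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If one draw lies outside every interval of length $\lambda$ with probability at least $p$, then a sum of $n$ independent draws lies in any such interval with probability $O((np)^{-1/2})$.

An interval of length $t/2$ either lies inside $[-t,t]$ or misses $[-t/2,t/2]$. For large $t$, we may therefore take $\lambda=t/2$ and $p=F(t)/t$. This gives

$$\Pr\big(|X_n|\le t/(4n)\big)=O\big(F(t)^{-1/4}\big).$$

As $t/n\to\infty$, we obtain $|X_n|\to\infty$ in probability.

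*Case 2: $F\le b$ for some $b$, and $M$ is unbounded.* For $\lambda\ge1$, truncate the $n$ draws at $\lambda n$. The average changes with probability at most $b/\lambda$. The truncated average has variance at most $2b\lambda$ by (4), and its mean satisfies $|M(\lambda n)-M(n)|\le b\lambda$. Hence $X_n-M(n)$ is tight.

Also $|M(t)-M(\lceil t\rceil)|\le2b$ for $t\ge1$, so $M$ is unbounded on the integers. Along a subsequence, $|X_n|\to\infty$ in probability.

*Case 3: $F\le b$ and $|M|\le b$ for some $b$.* We first show that $\liminf_{t\to\infty}F(t)=0$. Otherwise $F\ge c_0>0$ on $[1,\infty)$. For $t\ge1$ and $\lambda>1$, integration by parts gives

$$\mathbb E[|r|;t<|r|\le\lambda t]\ge c_0\log\lambda-b.$$

The corresponding signed expectation is at least $-2b$. Adding the two yields

$$2\,\mathbb E[r;t<r\le\lambda t]\ge c_0\log\lambda-3b.$$

For a large fixed $\lambda$, this implies $\Pr(r>t)\ge1/(\lambda t)$ for all $t\ge1$. Then $\nu$ is critical, a contradiction.

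Now take $t\to\infty$ with $F(t)\to0$. Choose $n$ with $n/t\to\infty$ and $nF(t)/t\to0$. With probability tending to one, no draw exceeds $t$ in absolute value. The average truncated at $t$ has variance at most $2bt/n\to0$. Thus $X_n-M(t)\to0$ in probability, and $M(t)$ converges along a subsequence. ∎

**Proof of Theorem 3.** Let $\nu$ be non-critical. Use the motivating example with $k=H$. The block $B_0$ has size $n_0$ and contains $s_1$. The blocks $B_1,\dots,B_H$ each have size $n_1$. Action $j\in\{0,\dots,H\}$ leads to a uniform state of $B_j$, except that action $0$ leads to $B_1$ when taken outside $B_0$. The rank is at most $H+1$, and $B_0$ can be reached at step $H$ with probability one.

Let $\gamma$ be the probability that, at a given step, the average reward of $B_0$ is at least that of every other block. With probability at least $1-H\gamma$, this happens at no step. Backward induction then shows that action $0$ is strictly suboptimal on $B_0$ at every step $h<H$. The $\epsilon$-greedy policy therefore reaches $B_0$ at step $H$ with probability at most

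$$H\gamma+2^{-(H-1)}.\tag{7}$$

If $\nu$ is a point mass, all actions tie. Breaking ties against action $0$ gives the bound $2^{-(H-1)}$.

Otherwise, apply Lemma 6 and pass to a subsequence along which $X_n$ converges in distribution on $[-\infty,\infty]$. There are two possibilities.

- The limit has mass $p>0$ at $+\infty$. Take $n_0=1$ and $n_1=n$. Then $\limsup_n\gamma\le(1-p)^H$.
- The limit is a constant $\alpha\in[-\infty,\infty)$. Take $n_0=n$ and $n_1=1$. Then $\limsup_n\gamma\le\Pr(r\le\alpha)^H$. Here $\Pr(r\le\alpha)<1$, since otherwise the law of large numbers would give $X_n\to\mathbb Er<\alpha$.

In either case there is $\theta<1$, depending only on $\nu$, such that $\gamma\le\theta^H+2^{-H}$ for suitable block sizes. Then (7) is at most $e^{-cH}$ for large $H$. Taking $\epsilon=0$ and $g=\mathbf 1_{B_0}$ shows that (2) fails for every polynomial coefficient. ∎

### D.2 Proof of Proposition 1

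Choose a uniformly random half $B$ of $\mathcal S$, and independent uniform actions $a_1^*,\dots,a_{H-1}^*$. At step $h$, the next state is uniform on $B$ if the action is $a_h^*$ and either $h=1$ or the current state is in $B$. Otherwise it is uniform on $\mathcal S\setminus B$. The environment has rank $2$, and playing $a^*$ reaches $B$ surely.

Put $\bar r_h^j(s)=\max_ar_h^j(s,a)$ and $\eta=\sqrt{\log(20NH)/(2n)}$. Apply Hoeffding's inequality for sampling without replacement. With probability at least $0.9$, the averages of $\bar r_h^j$ over $B$ and over its complement differ by at most $2\eta$, for all $h$ and $j$.

Under any policy, the state at step $h\ge2$ has a mixture of these two uniform laws. Hence the policy $\pi_j$ that maximizes the immediate reward $r^j_h(s,\cdot)$ is $2H\eta$-optimal.

The policies $\operatorname{expl}(\pi_j)$ do not depend on $a^*$. Averaged over $a^*$, each reaches $B$ at step $H$ with probability $2^{-(H-1)}$. By Markov's inequality, with probability at least $0.9$ their uniform mixture does so with probability at most $20\cdot2^{-H}$. A union bound completes the proof. ∎

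### D.3 Proof of Proposition 2

The states are $s_1=o$, the set $B=[n]$, and the set $B'=[n]\times\{1,2\}$. The transitions are as follows.

- At $o$ and an odd step, action $1$ stays and action $2$ leads to a uniform state of $B$. At an even step, both actions stay.
- At $u\in B$, action $j$ leads to $(u,j)$.
- From $B'$, both actions lead to a uniform state of $B$.

The set $B$ is visited only at even steps, and $B'$ only at odd steps. Each of their states has $m_h\le1/n$. Hence $\sum_xm_h(x)\le3$, and $m_H(o)=1$.

For odd $h<H$, define

$$G_h=\frac1n\sum_ur_{h+1}(u)+\frac1n\sum_u\max_jr_{h+2}(u,j)-r_{h+1}(o)-r_{h+2}(o).$$

If all $G_h$ are positive, backward induction shows that leaving $o$ is better than staying by exactly $G_h$ at each odd step $h<H$.

The first average is tight by Lemma 1. The maximum of two draws from $\nu$ has upper tail at least $\kappa/t$ and lower tail at most $(b/t)^2$. Its mean is therefore $+\infty$, so the second average tends to infinity with $n$.

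For large $n$, all $G_h$ are thus positive with probability at least $1-2^{-H}$. On that event, the $\epsilon$-greedy policy stays at $o$ throughout with probability at most $2^{-(H-1)/2}$. The total is at most $2^{1-H/2}$. ∎
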